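# Near-Optimal Detection of Submodular Contagions on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a contagion on a known network of $n$ nodes from noisy sensor readings. The contagion may be any cascade with submodular infection hazards, which includes the independent cascade model on every weighted directed graph. Infected nodes add nonnegative signal, and the noise may be Gaussian, or Poisson or binary with bounded variance inflation. For fixed $\delta,\varepsilon>0$ we construct in polynomial time a test that knows neither the source nor the transmissibility $\beta\in[2^{-n},2^n]$. With $O(\log n)$ readings, its power at transmissibility $(1+\delta)\beta$ is at least the advantage, minus $\varepsilon$, of the likelihood ratio test that has one reading at $\beta$ and knows both parameters. The hidden constant is exponential in $1/\delta$. The increase in $\beta$ is unnecessary outside a set of logarithmic measure $6\delta/\varepsilon$. The factor $\log n$ is optimal when the source is unknown. Without submodularity, the planted clique hypothesis forces a polynomial loss.

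## 1. Introduction

We consider the problem of deciding whether a contagion has spread through a network when the evidence at each node is weak. Disease surveillance is the standard example, and the same question arises for malware and sensor networks.

The usual approach replaces the contagion by a class of subgraphs and scans over that class. Qian & Saligrama (2014) and Aksoylar, Orecchia & Saligrama (2017) use connected subgraphs with a conductance constraint, and relax the scan to a semidefinite program. The latter paper explains why conductance is a sensible choice: the anomaly is expected to come from a diffusion, and a diffusion seldom crosses a sparse cut. The subgraph class is therefore a proxy for a random process.

For the process itself, the best test is the likelihood ratio test. It sums over exponentially many infected sets, and its power is understood only on special networks. We ask whether an efficient test can compete with it on *every* network.

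We show that one can, when exposures have diminishing returns and the sensors satisfy the conditions of Section 2.2.

- A scan over polynomially many linear statistics, found by simulation, matches the likelihood ratio test up to an additive $\varepsilon$. It needs $O(\log n)$ readings in place of one, and a transmissibility larger by a factor $1+\delta$ (Theorem 3.1). There is no assumption on degrees, expansion, geometry or outbreak size.
- For most values of the transmissibility no increase is needed (Corollary 3.2). For continuous-time epidemics the increase becomes a factor $1+\delta$ in the observation time (Corollary 3.3).
- The logarithm is necessary for any test that does not know the source (Proposition 5.1). If infection can require two infected neighbors, then under the planted clique hypothesis every efficient test loses a polynomial factor (Proposition 5.2).

The algorithm is simple, and most of the work is in the lower bound: the outbreaks that our scan misses are nearly invisible to every test with one reading. This requires an exponential moment for the overlap of two missed outbreaks, whereas the algorithm controls only first moments. A missed outbreak also need not be subcritical, since it may be a supercritical process that happened to stay small. We pass from first to exponential moments through an optimal control problem whose value is subadditive.

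**Related work.** Minimax rates for paths and clusters are due to Arias-Castro et al. (2008; 2011), and the second paper also treats a growth model on the lattice. Addario-Berry et al. (2010) study general classes of sets. We use the overlap form of the second moment bound from this line of work. Efficient relaxations are analyzed by Sharpnack et al. (2013) for sets with small cut and by Qian & Saligrama (2014) on lattices. Choi et al. (2026) examine which of several specific subgraph families have a statistical-computational gap. For contagion models, Milling et al. (2013) and Meirom et al. (2014) give sufficient conditions for telling an epidemic from independent illness, Khim & Loh (2017) give permutation tests, and Sridhar & Poor (2021) study quickest inference on trees and lattices. To our knowledge, no earlier efficient test has been shown to compete with the likelihood ratio test for a contagion on an arbitrary network.

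The contagion model is that of Kempe et al. (2003; 2005), and our couplings are in the spirit of Mossel & Roch (2010). That a small decrease in the parameter turns a bounded mean into an exponential tail is familiar from sharpness results in percolation (Menshikov, 1986; Hutchcroft, 2020; Vanneuville, 2023). Lemma 4.3 is a version for submodular cascades in which the mean is known only on a truncated event. The loop in our algorithm resembles filtering in robust estimation (Diakonikolas et al., 2016). Proposition 5.2 is a simple planted clique reduction of the kind used by Ma & Wu (2015) and Hajek et al. (2015).

## 2. Outbreak Detection

### 2.1. Contagion model

Let $V$ be a set of $n\ge2$ nodes. Each node $v$ has a *hazard* $f_v:2^V\to[0,\infty)$ that is nondecreasing and submodular, with $f_v(\emptyset)=0$. It also has an independent threshold $\xi_v\sim\mathrm{Exp}(1)$. At transmissibility $\beta>0$, node $v$ becomes infected once the infected set $B$ satisfies $\beta f_v(B)\ge\xi_v$. The *outbreak* $C_\beta(A)$ from a seed set $A$ is the smallest $B\supseteq A$ such that

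$$\beta f_v(B)<\xi_v\quad\text{for all }v\notin B .$$

It increases with $\beta$ and $A$, and decreases with the thresholds. We write $C_\beta(x)$ for a single source $x$.

This is the decreasing cascade model of Kempe et al. (2005). Linear hazards $f_v(B)=\sum_{u\in B}r_{uv}$ give the independent cascade model, in which each edge $(u,v)$ transmits with probability $1-e^{-\beta r_{uv}}$. Independent seeding at many nodes is modeled by an extra source node.

### 2.2. Observation models

Each node has a *signature* $a_v\in\mathbb R^d_{\ge0}$, which is zero if the node is unobserved. Let $\theta_S=\sum_{v\in S}a_v$. If the infected set is $S$, a *reading* has law $P_S$. The null law is $P_\emptyset$. We make two assumptions.

**(A1)** The likelihood ratios $\ell_S=dP_S/dP_\emptyset$ exist, and $\mathbb E_\emptyset[\ell_S\ell_{S'}]\le\exp\langle\theta_S,\theta_{S'}\rangle$.

**(A2)** A given statistic $Z\in\mathbb R^d$ of the reading satisfies $\mathbb E_SZ=\theta_S$ and $\mathrm{Cov}_SZ\preceq\kappa I$ for all $S$, where $\kappa\ge1$.

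Direct calculation verifies both in the following cases.

*Elevated mean.* The reading is $Z\sim N(\theta_S,I)$, and $\kappa=1$. Taking $K$ readings is equivalent to multiplying the signal by $\sqrt K$.

*Case counts.* Region $j$ independently reports $Y_j\sim\mathrm{Poisson}(\nu_j+\sqrt{\nu_j}\,\theta_{S,j})$, with baseline $\nu_j>0$. Here $Z_j=(Y_j-\nu_j)/\sqrt{\nu_j}$, and $\kappa$ is the largest possible relative risk.

*Binary tests.* Node $v$ independently tests positive with probability $p_v\in(0,1)$ if healthy and $p_v'\ge p_v$ if infected. Here $a_v=(p_v'-p_v)e_v/\sqrt{p_v(1-p_v)}$, $Z$ is the vector of results standardized under the null, and $\kappa=\max_vp_v'/p_v$ suffices.

### 2.3. The benchmark

For a random set $S$, define

$$\mathrm{adv}(S)=d_{\mathrm{TV}}\big(\mathbb E P_S,\;P_\emptyset\big).$$

This is the largest difference between power and false alarm probability over all tests with one reading. The likelihood ratio test for the law of $S$ attains it.

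We write $\mathrm{pow}(S)$ for the probability that our test rejects the null, given $K$ conditionally independent readings of the same set $S$.

## 3. Scanning over Simulated Footprints

### 3.1. The test

Given $\delta,\varepsilon\in(0,1)$, set

$$\eta=\frac\varepsilon3,\qquad \alpha=\frac1{\lceil3/\delta\rceil},\qquad J=1+\frac1\alpha,\qquad h=\eta^J,\qquad t=\frac{\eta\sqrt h}{3J},\qquad s=Jt. \tag{1}$$

Note that $(1+\alpha)^2\le1+\delta$. Let $\mathcal B$ be the grid of values $2^{-n}(1+\alpha)^i$, $i\ge0$, that are at most $2^{n+1}$.

The algorithm builds a finite set $W$ of nonnegative unit vectors. Define

$$\|A\|_W=\max_{w\in W}\langle w,\theta_A\rangle,\qquad \mathcal U=\{A\subseteq V:\|A\|_W\le s\},$$

where an empty maximum is zero. The function $A\mapsto\|A\|_W$ is nondecreasing and subadditive, and $\mathcal U$ shrinks as $W$ grows. We call $A$ *quiet* if $\|A\|_W\le t$.

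**Algorithm 1.**

1. Start with $W=\{a_v/\|a_v\|:a_v\ne0\}$.
2. For each $z\in V$ and $\beta\in\mathcal B$, repeat the following at most $2n$ times.
   - Using $O(n^4\log(n/\delta))$ fresh simulations of $C=C_\beta(z)$, compute the empirical mean $\hat m$ of $\theta_C\mathbf 1\{C\in\mathcal U\}$.
   - If $\hat m\ne0$, add $\hat m/\|\hat m\|$ to $W$.
   - If $\|\hat m\|\le2s$, move to the next pair $(z,\beta)$.
3. Take $\lceil8\log(n(|W|+1)/\eta)\rceil$ batches of $\lceil16\kappa/t^2\rceil$ readings each. Reject the null if, for some $w\in W$, the batch mean of $\langle w,Z\rangle$ is at least $t/2$ in at least half of the batches.

Each vector $\hat m$ is the average footprint of those outbreaks on which the earlier vectors respond weakly.

### 3.2. Guarantees

**Theorem 3.1.** *Assume submodular hazards, (A1) and (A2). Algorithm 1 builds $W$ using $\mathrm{poly}(n,d,1/\delta)$ arithmetic operations and hazard evaluations. The test uses*

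$$K\le(3/\varepsilon)^{O(1/\delta)}\,\kappa\log n$$

*readings and has false alarm probability at most $\varepsilon/n$. With probability at least $1-1/n$ over the simulations, every source $x$ and every $\beta\in[2^{-n},2^n]$ satisfy*

$$\mathrm{pow}\big(C_{(1+\delta)\beta}(x)\big)\ \ge\ \mathrm{adv}\big(C_\beta(x)\big)-\varepsilon. \tag{2}$$

*On the same event, $\mathrm{pow}(S^+)\ge\mathrm{adv}(S^-)-\varepsilon$ for all random sets that admit couplings with $S^-\subseteq C_\beta(x)$ and $S^+\supseteq C_{(1+\delta)\beta}(x)$.*

In particular, the guarantee survives if an adversary infects additional nodes. For Gaussian noise and fixed $\delta,\varepsilon$, the loss in signal amplitude is $O(\sqrt{\log n})$. For fixed $\varepsilon$ and $\kappa$, one may also take $\delta=1/\log\log n$ and use polylogarithmically many readings.

**Corollary 3.2.** *On the event of Theorem 3.1, for each source $x$,*

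$$\mathrm{pow}\big(C_\beta(x)\big)\ge\mathrm{adv}\big(C_\beta(x)\big)-\varepsilon$$

*for all $\beta\in[2^{-n},2^n]$ outside a set of measure at most $6\delta/\varepsilon$ with respect to $d\beta/\beta$.*

Now consider the continuous-time epidemic without recovery, in which a healthy node $v$ becomes infected at rate $f_v(B)$ when the infected set is $B$. Let $I_x(u)$ be the infected set at time $u$, starting from $x$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, there is a test with bounds of the same form on running time, readings and false alarms, such that with probability at least $1-1/n$ over its construction,*

$$\mathrm{pow}\big(I_x((1+\delta)u)\big)\ge\mathrm{adv}\big(I_x(u)\big)-\varepsilon\qquad\text{for all }x\in V,\ u\in[2^{-n},2^n].$$

## 4. From First Moments to Exponential Moments

The analysis rests on three lemmas, proved in the Appendix. In their statements, $W$ is the final output of step 2. The first lemma says that a quiet set has small mean overlap with every truncated outbreak.

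**Lemma 4.1.** *With probability at least $1-1/n$, every $z\in V$, $\beta\in\mathcal B$ and quiet set $A$ satisfy*

$$\mathbb E\big[\langle\theta_{C_\beta(z)},\theta_A\rangle\,\mathbf 1\{C_\beta(z)\in\mathcal U\}\big]\le3st.$$

We want to apply this bound to the part of an outbreak that descends from one infected node. That part is dominated by a fresh outbreak, but the fresh outbreak may leave $\mathcal U$, and then Lemma 4.1 says nothing. The following definition addresses this difficulty.

Fix $\beta$ and let $\beta'=(1+\alpha)\beta$. Call a set $A$ *safe* if

$$\mathbb P\big(C_{\beta'}(A)\in\mathcal U\big)\ge h. \tag{3}$$

Subsets of safe sets are safe. An outbreak that has a fair chance of staying quiet when $\beta$ is raised to $\beta'$ turns out to be safe.

**Lemma 4.2.** *If $\mathbb P\big(C_{\beta'}(x)\text{ is quiet}\mid C_\beta(x)=S\big)\ge\eta$, then $S$ is quiet and safe.*

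The main step is an exponential moment for safe outbreaks. For weights $b_v\ge0$, write $b(A)=\sum_{v\in A}b_v$.

**Lemma 4.3.** *Suppose that $L>0$ and $\mathbb E[b(C_{\beta'}(z))\mathbf 1\{C_{\beta'}(z)\in\mathcal U\}]\le L$ for every $z\in V$. Let $\lambda=h\log(1+\alpha)/L$. Then, for every $x\in V$,*

$$\mathbb E\big[e^{\lambda b(C_\beta(x))}\,\mathbf 1\{C_\beta(x)\text{ is safe}\}\big]\le1+\alpha .$$

## 5. Limits of Efficient Detection

**Proposition 5.1.** *There is an $n$-node instance with linear hazards and Gaussian noise in which $\mathrm{adv}(C_\beta(x))\ge0.95$ for all $x$ and $\beta$, and the following holds. For any test with at most $(\log n)/32$ readings, there is a source at which its power exceeds its false alarm probability by at most $n^{-1/4}$.*

We use the planted clique hypothesis in the following form. Choose a subset of $[N]$ by including each vertex independently with probability $N^{-3/5}$, and plant a clique on it in $G(N,1/2)$. The hypothesis is that every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing the result from $G(N,1/2)$.

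**Proposition 5.2.** *Assume the planted clique hypothesis and fix $\delta\in(0,1)$. There are instances with nondecreasing, non-submodular hazards, a known source $x$, and binary tests satisfying (A1) and (A2) with $\kappa=1$, such that $\mathrm{adv}(C_1(x))=1-o(1)$. On these instances, every polynomial-time test with at most $n^{1/12}/2$ readings has power against $C_{1+\delta}(x)$ within $o(1)$ of its false alarm probability.*

Being able to simulate the contagion is therefore not enough.

## 6. Conclusion

For submodular contagions and the sensor models above, efficient detection costs at most a logarithmic factor in readings and a small factor in transmissibility, on any network. Our constants and polynomial running time are large, and we make no practical claim. We do not know whether the increase in $\beta$ can be removed at every $\beta$, or whether the dependence on $1/\delta$ can be made polynomial. The linear threshold model with uniform thresholds does not in general have submodular hazards, and is not covered.

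# Appendix

### Comparison between truncated and plain footprints

The following example illustrates the role of truncation in Algorithm 1. The source infects a path of $k$ nodes almost surely. The last node triggers, with probability $1/2$, a block of $k^2$ further nodes. Each node has its own Gaussian sensor with signal $10/\sqrt k$.

One reading suffices to detect the path alone. However, the plain mean footprint of every path node is dominated by the block. After normalization, its response to the path alone is $O(1/\sqrt k)$, so these filters need order $k$ readings for half of the outbreaks. Algorithm 1 sets the large outbreaks aside after its first round and then finds the path.

### Proof of Lemma 4.1

*Proof.* Consider one round of step 2, with the current $\mathcal U$ and $C=C_\beta(z)$. Let $\pi_v=\mathbb P(v\in C,\ C\in\mathcal U)$ and $m=\sum_v\pi_va_v$. Then $\hat m=\sum_v\hat\pi_va_v$, where $\hat\pi_v$ is the empirical frequency. There are $O(n^3/\delta)$ rounds, each with fresh simulations. By Hoeffding's inequality, with probability at least $1-1/n$ we have $|\hat\pi_v-\pi_v|\le n^{-2}$ for all $v$ in all rounds. Assume this.

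By step 1 and nonnegativity, $\|a_v\|\le\|A\|_W$ whenever $v\in A$. Hence $\|\theta_A\|\le n\|A\|_W$. Also, $\pi_v=\hat\pi_v=0$ when $\|a_v\|>s$, so $\|\hat m-m\|\le s/n$.

Suppose that $\|\hat m\|>2s$, and let $w=\hat m/\|\hat m\|$. Then

$$\tfrac32s<\langle w,m\rangle\le s+ns\,\mathbb P\big(C\in\mathcal U,\ \langle w,\theta_C\rangle>s\big).$$

Adding $w$ therefore lowers $\mathbb P(C\in\mathcal U)$ by more than $1/(2n)$. So within $2n$ rounds we reach one with $\|\hat m\|\le2s$.

In that round the direction of $\hat m$, if it is nonzero, is added to $W$. Thus any $A$ that is quiet for the final $W$ satisfies

$$\langle m,\theta_A\rangle\le\langle\hat m,\theta_A\rangle+\frac sn\cdot nt\le3st.$$

Later additions to $W$ only shrink $\mathcal U$, which can only decrease the expectation in the lemma. ∎

### Proof of Lemma 4.2

*Proof.* The set $S$ is contained in a quiet set, so it is quiet.

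For nondecreasing nonnegative functions $g_v$ on subsets of $V\setminus S$, let $D(g)$ be the smallest $B\subseteq V\setminus S$ such that $g_v(B)<\xi_v$ for all $v\notin S\cup B$. Put

$$g_v(B)=\beta'f_v(S\cup B),\qquad \tilde g_v(B)=\beta'f_v(S\cup B)-\beta f_v(S).$$

Then $C_{\beta'}(S)=S\cup D(g)$. Given $C_\beta(x)=S$, the variables $\xi_v-\beta f_v(S)$ for $v\notin S$ are independent $\mathrm{Exp}(1)$. So the conditional law of $C_{\beta'}(x)$ is the law of $S\cup D(\tilde g)$.

By submodularity and the identity $\beta'(1-1/J)=\beta$,

$$g_v\Big(\bigcup_{j=1}^JB_j\Big)\le\beta'f_v(S)+\beta'\sum_{j=1}^J\big(f_v(S\cup B_j)-f_v(S)\big)=\sum_{j=1}^J\tilde g_v(B_j). \tag{4}$$

Let $D_1,\dots,D_J$ be independent copies of $D(\tilde g)$, with thresholds $\xi^1,\dots,\xi^J$. We construct a copy of $D(g)$ inside their union. Maintain disjoint sets $B_j$ with union $B$, and numbers $c_v^j\le\tilde g_v(B_j)$. Initially the sets are empty and the numbers are zero.

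While some $v\notin S\cup B$ has $\sum_jc_v^j<g_v(B)$, raise the numbers $c_v^j$, within their limits, until their sum is $g_v(B)$. This is possible by (4). If now $\xi_v^j\le c_v^j$ for some $j$, put $v$ in one such $B_j$.

By memorylessness, $v$ joins $B$ with conditional probability $1-e^{-y}$, where $y$ is the total increase. The same holds when $D(g)$ is explored with a single threshold vector, so the final $B$ has the law of $D(g)$. By induction, $B_j\subseteq D_j$ throughout.

With probability at least $\eta^J=h$, all the sets $S\cup D_j$ are quiet. In that case $\|S\cup B\|_W\le Jt=s$ by subadditivity. This is (3). ∎

### Proof of Lemma 4.3 and a formulation using optimal control

We introduce a game for one player. A *state* $(A,c)$ consists of a safe set $A$ and numbers $0\le c_v\le f_v(A)$ for $v\notin A$. The number $c_v$ is the hazard already spent on $v$.

A *probe* chooses $v\notin A$ and an amount $0\le y\le f_v(A)-c_v$, and adds $y$ to $c_v$. It succeeds with probability $1-e^{-\beta'y}$, independently of the past. After a success, the player may add $v$ to $A$ and earn $b_v$, provided that $A\cup\{v\}$ is safe. The player may also decline, which has the same effect as a failure.

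Let $\Gamma(A,c)$ be the supremum of the expected earnings over strategies that make a bounded number of probes. Private randomness does not increase this supremum. Put $M=L/h$.

**Step 1: the value of one node.** We claim that if $\{z\}$ is safe, then

$$b_z+\Gamma(\{z\},0)\le M. \tag{5}$$

Realize the probes by independent Poisson processes of rate $\beta'$ on $(0,\infty)$, one for each node. A probe of $v$ succeeds if its process has a point in $(c_v,c_v+y]$. Let $\xi_v$ be $\beta'$ times the first point, so that the $\xi_v$ are independent $\mathrm{Exp}(1)$.

Say that a set $Q$ *ignites* if it has an ordering $z=v_0,v_1,\dots,v_k$ with $\xi_{v_i}\le\beta'f_{v_i}(\{v_0,\dots,v_{i-1}\})$ for all $i\ge1$. The final set of any strategy started at $(\{z\},0)$ is safe and ignites.

Fix $v$, and list the safe sets containing $z$ and $v$ as $Q_1,Q_2,\dots$. Let $H_i$ be the event that $Q_i$ is the first set in the list that ignites. On $H_i$ we have $C_{\beta'}(z)=C_{\beta'}(Q_i)$.

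Condition on the thresholds in $Q_i$, at values for which $Q_i$ ignites. Two events are increasing in the remaining thresholds:

- no earlier set in the list ignites;
- $C_{\beta'}(Q_i)\in\mathcal U$.

The second event does not depend on the thresholds in $Q_i$, and has probability at least $h$ by (3). Harris's inequality (1960) states that increasing events of independent random variables are positively correlated. Therefore

$$\mathbb P\big(H_i,\ C_{\beta'}(z)\in\mathcal U\big)\ge h\,\mathbb P(H_i).$$

Summing over $i$, the probability that the final set contains $v$ is at most $h^{-1}\mathbb P\big(v\in C_{\beta'}(z),\ C_{\beta'}(z)\in\mathcal U\big)$. Multiplying by $b_v$ and summing over $v$ gives (5).

**Step 2: subadditivity.** We claim that if $(A,c)$ is a state, $z\notin A$, and $A\cup\{z\}$ is safe, then

$$\Gamma(A\cup\{z\},c)\le\Gamma(A,c)+\Gamma(\{z\},0). \tag{6}$$

Take any strategy from $(A\cup\{z\},c)$. We run it by playing two games, one from $(A,c)$ and one from $(\{z\},0)$. Their current sets $A_1,A_2$ partition its current set. On every other node, their spent hazards add up to its spent hazard.

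Suppose that the strategy probes $v$ with amount $y$. Since $f_v(A_1\cup A_2)\le f_v(A_1)+f_v(A_2)$, we can write $y=y_1+y_2$ with $y_i$ a legal amount in game $i$. Make these two probes independently, and report success if either succeeds. This has the correct probability $1-e^{-\beta'y}$.

If the strategy accepts $v$, accept it in exactly one game whose probe succeeded. Decline all other successes. The acceptance is legal because subsets of safe sets are safe.

In each game we have played a legal randomized strategy, with the outcomes of the other game serving as private randomness. The two earnings add up to those of the original strategy, which proves (6).

**Step 3: a supermartingale.** If $\{x\}$ is unsafe, there is nothing to prove. Otherwise, explore the actual outbreak $C_\beta(x)$, starting from $A=\{x\}$ and $c=0$.

While some $v\notin A$ has $y=f_v(A)-c_v>0$, raise $c_v$ by $y$, and add $v$ to $A$ if $\xi_v\le\beta c_v$. This happens with conditional probability $q=1-e^{-\beta y}$. The exploration ends with $A=C_\beta(x)$ after at most $n^2$ steps. Define

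$$\Phi=\exp\big(\lambda[b(A)+\Gamma(A,c)]\big)$$

while $A$ is safe, and $\Phi=0$ afterwards.

Consider a step from a safe $A$, and let $c'$ be the updated vector. Put

$$\Delta=\max\{0,\ b_v+\Gamma(A\cup\{v\},c')-\Gamma(A,c')\}$$

if $A\cup\{v\}$ is safe, and $\Delta=0$ otherwise. By (5) and (6), $\Delta\le M$, so $\lambda\Delta\le\log(1+\alpha)$. The conditional mean of the next value of $\Phi$ is at most

$$\exp\big(\lambda[b(A)+\Gamma(A,c')]\big)\,\big(1-q+qe^{\lambda\Delta}\big). \tag{7}$$

The player could make the same probe, with the larger success probability $q'=1-e^{-\beta'y}$. Hence

$$\Gamma(A,c)\ge\Gamma(A,c')+q'\Delta. \tag{8}$$

By convexity,

$$\frac{q'}{1-q'}=e^{(1+\alpha)\beta y}-1\ \ge\ (1+\alpha)(e^{\beta y}-1)=(1+\alpha)\frac q{1-q}.$$

So for $0\le u\le\log(1+\alpha)$,

$$\frac{d}{du}\log(1-q+qe^u)=\frac{qe^u}{1-q+qe^u}\le q'.$$

Integrating gives $1-q+qe^{\lambda\Delta}\le e^{\lambda q'\Delta}$. Together with (7) and (8), this shows that $\Phi$ is a supermartingale.

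By (5), its initial value is at most $e^{\lambda M}=1+\alpha$. If $C_\beta(x)$ is safe, its final value is at least $e^{\lambda b(C_\beta(x))}$. The lemma follows. ∎

### Proof of Theorem 3.1

*Proof.* We have $|W|=O(n^3/\delta)$. The bounds on the running time and on $K$ follow from Algorithm 1 and (1).

*Errors of the test.* By (A2) and Chebyshev's inequality, a batch mean of $\langle w,Z\rangle$ differs from $\langle w,\theta_S\rangle$ by $t/2$ or more with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half of the batches with probability at most $\eta/(n(|W|+1))$. So the false alarm probability is at most $\eta/n$, and every set that is not quiet is detected with probability at least $1-\eta$.

Fix $x$, and let $F(\beta)=\mathbb P(C_\beta(x)\text{ is not quiet})$. This function is nondecreasing. We have shown that

$$\mathrm{pow}(S^+)\ge F(\beta)-\eta\qquad\text{whenever }S^+\supseteq C_\beta(x). \tag{9}$$

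*The lower bound.* Assume the event of Lemma 4.1. Given $\beta\in[2^{-n},2^n]$, let $\beta_1$ be the least grid point with $\beta_1\ge\beta$, and let $\beta_2=(1+\alpha)\beta_1$. Then $\beta_2\in\mathcal B$ and $\beta_2\le(1+\delta)\beta$. We apply Lemmas 4.2 and 4.3 to the pair $(\beta_1,\beta_2)$.

Let $S=C_{\beta_1}(x)$. Call a value of $S$ *good* if it satisfies the hypothesis of Lemma 4.2. Averaging the conditional probability in that lemma gives $1-F(\beta_2)\le\mathbb P(S\text{ good})+\eta$. Thus

$$\mathbb P(S\text{ not good})\le F(\beta_2)+\eta. \tag{10}$$

Fix a good set $S'$, and put $b_v=\langle a_v,\theta_{S'}\rangle\ge0$. Since $S'$ is quiet, Lemma 4.1 gives the hypothesis of Lemma 4.3 with $L=3st=3Jt^2$. Using $\log(1+\alpha)\ge1/J$ and (1), we get

$$\lambda\ge\frac h{3J^2t^2}=\frac3{\eta^2}.$$

For $u\ge0$ and $\lambda\ge1$, convexity gives $e^u-1\le e^{\lambda u}/\lambda$. Good sets are safe, so Lemma 4.3 yields

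$$\mathbb E\big[(e^{\langle\theta_S,\theta_{S'}\rangle}-1)\mathbf 1\{S\text{ good}\}\big]\le\frac2\lambda\le\eta^2. \tag{11}$$

Now let $S^-\subseteq C_\beta(x)\subseteq S$. Averaging over the sets only, write $\mathbb E\ell_{S^-}-1=X+X'$, where

$$X=\mathbb E\big[(\ell_{S^-}-1)\mathbf 1\{S\text{ good}\}\big],\qquad X'=\mathbb E\big[(\ell_{S^-}-1)\mathbf 1\{S\text{ not good}\}\big].$$

We have $\frac12\mathbb E_\emptyset|X'|\le\mathbb P(S\text{ not good})$. Expand $X^2$ using an independent copy of the pair $(S^-,S)$. Then (A1), the coordinatewise bound $0\le\theta_{S^-}\le\theta_S$, and (11) give $\mathbb E_\emptyset X^2\le\eta^2$. With (10),

$$\mathrm{adv}(S^-)=\tfrac12\mathbb E_\emptyset|X+X'|\le F\big((1+\delta)\beta\big)+\tfrac32\eta. \tag{12}$$

Combining (12) with (9) at $(1+\delta)\beta$ proves the theorem, since $\frac52\eta<\varepsilon$. ∎

### Proof of Corollary 3.2

*Proof.* By (9) and (12), failure at $\beta$ implies $F((1+\delta)\beta)-F(\beta)>\varepsilon/6$. Since $F$ is nondecreasing with values in $[0,1]$,

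$$\int_0^\infty\big[F((1+\delta)\beta)-F(\beta)\big]\frac{d\beta}\beta\le\log(1+\delta)\le\delta.$$

Markov's inequality completes the proof. ∎

### Proof of Corollary 3.3

*Proof.* Let $T=\lceil3n/\delta\rceil$. We build a network on $V\times[T]$. For a set $B$ of its nodes, let $B_j=\{v:(v,j)\in B\}$, with $B_0=\emptyset$. Give node $(v,j)$ the submodular hazard

$$f_v(B_j)/T+R\,\mathbf 1\{v\in B_{j-1}\}.$$

The source is $(x,1)$. The reading has law $P_{B_T}$, so only the last layer carries signatures. Choose $R$ so large that $nT\exp(-2^{-n}R)\le\varepsilon/3$. For $\beta\ge2^{-n}$, the outbreak then agrees with the outbreak for $R=\infty$, except with probability at most $\varepsilon/3$.

Let $\tau=\beta/T$ and $A_0=\{x\}$. For $R=\infty$, layer $j$ of the outbreak is $A_j=C_\tau(A_{j-1})$, with fresh thresholds. By memorylessness we may instead use a single threshold vector. Then $A_j$ is the smallest superset of $A_{j-1}$ such that

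$$\tau\sum_{i=1}^jf_v(A_i)<\xi_v\qquad\text{for all }v\notin A_j .$$

With the same thresholds, run the continuous epidemic by infecting $v$ when $\int_0^uf_v(I_x(u'))\,du'$ reaches $\xi_v$. We claim that

$$I_x(\beta)\subseteq A_T\subseteq I_x\big((1+\delta/3)\beta\big). \tag{13}$$

For the first inclusion, we show $I_x(j\tau)\subseteq A_j$ by induction on $j$. The first node $v\notin A_j$ to be infected by time $j\tau$ would have accumulated hazard at most $\tau\sum_{i=1}^jf_v(A_i)<\xi_v$, which is impossible.

For the second, list the nodes of $A_T\setminus\{x\}$ as $v_1,v_2,\dots$ in the order in which they join. If $v_k$ joins in layer $j$, then

$$\xi_{v_k}\le\tau\sum_{i=1}^{j-1}f_{v_k}(A_i)+\tau f_{v_k}(\{x,v_1,\dots,v_{k-1}\}).$$

We show by induction on $k$ that $v_k\in I_x((j+k)\tau)$. By the induction hypothesis, the set in the $i$-th of these $j$ terms is infected by time $(i+k-1)\tau$. So the interval $[(i+k-1)\tau,(i+k)\tau]$ contributes at least that term to the accumulated hazard, which proves the inductive step. Finally, $(T+n)\tau\le(1+\delta/3)\beta$, which gives (13).

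Apply the last statement of Theorem 3.1 to the layered network, with parameters $\delta/3$ and $\varepsilon/3$. Use the first inclusion of (13) at $\beta=u$ and the second at $\beta=(1+\delta/3)u$, and note that $(1+\delta/3)^2\le1+\delta$. The finiteness of $R$ changes each of $\mathrm{adv}$ and $\mathrm{pow}$ by at most $\varepsilon/3$. ∎

### Proof of Proposition 5.1

*Proof.* Take all hazards zero and $a_v=4e_v$. Then $C_\beta(x)=\{x\}$, and its advantage is $\mathbb P(|N(0,1)|\le2)>0.95$.

With $K$ readings and a uniformly random source, the $\chi^2$ divergence from the null is $(e^{16K}-1)/n\le n^{-1/2}$. So the power, averaged over sources, exceeds the false alarm probability by at most $n^{-1/4}$. ∎

### Proof of Proposition 5.2

*Proof.* The nodes are a source $x$, relays $1,\dots,N$, and one node for each pair of relays. Thus $n\le N^2$ for $N\ge2$.

Each relay has hazard $r\mathbf 1\{x\in B\}$, where $1-e^{-(1+\delta)r}=N^{-3/5}$. The pair node $\{i,j\}$ has hazard $N\mathbf 1\{i,j\in B\}$. For $\beta\ge1$, with probability $1-o(1)$, the infected pair nodes are exactly the pairs of infected relays. Only pair nodes are tested. Their result has law $P=\mathrm{Bernoulli}(1/2)$ if healthy and $Q=\mathrm{Bernoulli}((1+\mu)/2)$ if infected, where $\mu=N^{-1/6}$. Infection does not increase the variance, so $\kappa=1$.

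At $\beta=1$, at least $k=\lfloor N^{2/5}/4\rfloor$ relays are infected with probability $1-o(1)$. Consider the test that rejects if some $k$ relays have a fraction at least $1/2+\mu/4$ of positive pairs. By Hoeffding's inequality, its power is $1-o(1)$, and its false alarm probability is at most $N^k\exp(-\binom k2\mu^2/8)=o(1)$. Hence $\mathrm{adv}(C_1(x))=1-o(1)$.

Now let $K\le n^{1/12}/2\le1/(2\mu)$. Then $Q^{\otimes K}\le(1+\mu)^KP^{\otimes K}\le2P^{\otimes K}$, so $2P^{\otimes K}-Q^{\otimes K}$ is a probability law. It can be sampled efficiently by rejection from $P^{\otimes K}$.

Given a graph on $[N]$, draw the $K$ readings of node $\{i,j\}$ from $Q^{\otimes K}$ if $ij$ is an edge, and from $2P^{\otimes K}-Q^{\otimes K}$ otherwise. This maps $G(N,1/2)$ to the null. It maps the planted clique law to within $o(1)$ in total variation of the law of $K$ readings of $C_{1+\delta}(x)$. The hypothesis therefore bounds the advantage of every polynomial-time test by $o(1)$. ∎
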